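\documentclass[11pt, leqno]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{times}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\Gn}{\widehat{G}_n}
\renewcommand{\d}{\mathrm{d}}
\newcommand{\Ex}{\operatorname{\mathbb{E}}}
\newcommand{\logit}{\operatorname{logit}}

\begin{document}

\title{The Dvoretzky--Kiefer--Wolfowitz--Massart Inequality\\ for Arbitrary Concave Boundaries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that, for every sample size, the uniform empirical process crosses a nonnegative concave boundary with probability at most that of a Brownian bridge, provided that the boundary is evaluated at the point $\Gn(x)/3 + 2x/3$ which appears in Bernstein type inequalities for beta distributions. The bound is attained in the limit, and no other weights are possible. Hence weighted one-sided Kolmogorov--Smirnov statistics of this form are stochastically smaller than their limits, and asymptotic critical values yield confidence bands with guaranteed coverage. Massart's inequality is the case of a constant boundary.
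\end{abstract}

\paragraph{MSC2020 subject classifications:} Primary 60E15; 62G30, Secondary 60J65; 62G15.

\section{Introduction}

Let $\Gn$ be the empirical distribution function of $n$ independent uniform variables on $[0,1]$, with order statistics $U_{n:i} \sim \mathrm{Beta}(i,n+1-i)$. Henzi and D\"umbgen (2023) prove exponential and Gaussian tail bounds for a single beta distribution. In the main applications of such bounds, goodness-of-fit tests and confidence bands (D\"umbgen, 1998; D\"umbgen and Wellner, 2023), one has to control all order statistics at once. This is done with union bounds over pieces of $[0,1]$, at the expense of the constants. One would much rather know that the limiting probability, which involves a Brownian bridge $\U$, is itself a bound for every $n$.

For a constant boundary this is true. Sharpening a result of Dvoretzky et al.\ (1956), Massart (1990) proved that
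\begin{equation}
\label{ineq:Massart}
	P \Bigl( \sup_x \sqrt{n} \bigl( \Gn(x) - x \bigr) > z \Bigr) \ \le \ e^{-2z^2} \ = \ P \Bigl( \sup_v \U(v) > z \Bigr) ,
\end{equation}
under a mild restriction on $z > 0$ which was removed by Reeve (2024). Bands which are accurate in the tails need curved boundaries, however. For these, there are limit theorems (Cs\"org\H{o} et al., 1986), strong approximations with errors of order $n^{-1/2}\log n$ (Bretagnolle and Massart, 1989), and numerical recursions for each fixed $n$ (No\'e, 1972). Variance dependent versions of \eqref{ineq:Massart} are due to Bartl and Mendelson (2023) and Blanchard and Vor\'a\v{c}ek (2023), with unspecified constants, and to Reeve (2024, Corollary~3), who uses a union bound. None of these inequalities has the Brownian probability as its right-hand side.

We extend \eqref{ineq:Massart}, without any loss, to all concave boundaries. The obvious extension is false. The correct one is suggested by the inequality
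\begin{equation}
\label{ineq:K}
	K(q,x) \ := \ q \log \frac{q}{x} + (1-q) \log \frac{1-q}{1-x} \ \ge \ \frac{(q-x)^2}{2 \tau (1 - \tau)} ,
	\quad \tau := \frac{q}{3} + \frac{2x}{3} ,
\end{equation}
which appears in Massart (1990) and underlies the Bernstein type bounds of Henzi and D\"umbgen (2023). It turns out that $\tau$ is the right \emph{time parameter} for the whole empirical process.

Section~\ref{sec:Main} presents the main inequality and its optimality. Section~\ref{sec:Bands} derives confidence bands and an explicit bound for the standardized empirical process. In Section~\ref{sec:Super} we construct the supermartingale behind these results. The remaining proofs are collected in Section~\ref{sec:Proofs}.

\section{Simultaneous Gaussian tail inequalities}
\label{sec:Main}

In what follows, let $\tau_n(x) := \Gn(x)/3 + 2x/3$. For a function $h : [0,1] \to [0,\infty)$, define
\begin{align*}
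	\Pi_n(h) \ &:= \ P \Bigl( \sqrt{n} \bigl( \Gn(x) - x \bigr) > h(\tau_n(x)) \ \text{for some} \ x \in [0,1] \Bigr) , \\
	\Pi(h) \ &:= \ P \bigl( \U(v) > h(v) \ \text{for some} \ v \in [0,1] \bigr) .
\end{align*}

\begin{Theorem}
\label{thm:Main}
For any concave function $h : [0,1] \to [0,\infty)$ and any $n \ge 1$,
\[
	\Pi_n(h) \ \le \ \Pi(h) .
\]
\end{Theorem}

In particular, with probability at least $1 - \Pi(h)$,
\[
	\sqrt{n} \Bigl( \frac{i}{n} - U_{n:i} \Bigr) \ \le \ h \Bigl( \frac{i}{3n} + \frac{2 U_{n:i}}{3} \Bigr)
	\quad\text{for all} \ i = 1,\ldots,n .
\]
Replacing each observation $U$ with $1 - U$ and $h$ with $h(1 - \cdot)$ shows that the theorem holds for $x - \Gn(x)$ in place of $\Gn(x) - x$, too. Since $h$ may depend on $n$, moderate and large deviations are included.

\begin{Remark}
If $h$ is affine, then $\Pi(h) = \exp(-2h(0)h(1))$, see Doob (1949). Thus constant functions yield \eqref{ineq:Massart} for all $z > 0$. If $h$ is concave and positive on $(0,1)$, we may apply the theorem to all multiples of $h$. This shows that
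\[
	\sup_{0 < x < 1} \frac{\sqrt{n} (\Gn(x) - x)^+}{h(\tau_n(x))}
	\quad\text{is stochastically smaller than}\quad
	\sup_{0 < v < 1} \frac{\U(v)^+}{h(v)} .
\]
\end{Remark}

The next result shows that $\Pi(h)$ is the best bound not depending on $n$, and that the other features of the theorem are needed.

\begin{Proposition}
\label{prop:Optimal}
{\rm (a)} For any concave $h \ge 0$, $\lim_{n\to\infty} \Pi_n(h) = \Pi(h)$.

{\rm (b)} Suppose that $\tau_n(x)$ is replaced with $w \Gn(x) + (1-w) x$, where $w \in [0,1]$ and $w \ne 1/3$. Then the supremum of $\Pi_n(h)/\Pi(h)$ over all $n$ and all affine $h > 0$ is infinite.

{\rm (c)} There is a continuous, nonconcave $h \ge 0$ such that $\Pi_1(h) > \Pi(h)$.
\end{Proposition}

Part~(b) covers the two usual ways of weighting the empirical process, $w = 0$ and $w = 1$. For them, Theorem~\ref{thm:Main} fails even if one allows for a constant factor.

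\section{Confidence bands and exponential inequalities}
\label{sec:Bands}

Let $\widehat{F}_n$ be the empirical distribution function of $n$ independent observations with an arbitrary distribution function $F$ on $\R$. For a concave $h \ge 0$ and $q \in [0,1]$, the set
\[
	I_n(q) \ := \ \bigl\{ x \in [0,1] : \sqrt{n} \, |q - x| \le h(q/3 + 2x/3) \bigr\}
\]
is a sublevel set of a convex function, and hence an interval containing $q$.

\begin{Corollary}
\label{cor:Band}
Let $h \ge 0$ be concave with $\Pi(h) = \alpha/2$. Then for all $n$ and $F$,
\[
	P \bigl( F(y) \in I_n(\widehat{F}_n(y)) \ \text{for all} \ y \in \R \bigr) \ \ge \ 1 - \alpha .
\]
If $F$ is continuous, the limit superior of the left-hand side is at most $1 - \alpha + \alpha^2/4$.
\end{Corollary}

For $\alpha = 0.05$, the asymptotic excess coverage is at most $0.000625$. In general one cannot replace $2\Pi(h)$ with the two-sided crossing probability of $\U$. Indeed, $\sup_x |\Gn(x) - x| \ge 1/(2n)$, whereas $\U$ stays in any strip around zero with positive probability.

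D\"umbgen and Wellner (2023) combine the accuracy of Kolmogorov--Smirnov bands in the center with that of Berk--Jones bands in the tails. They use the penalty
\[
	C_\nu(v) \ := \ C(v) + \nu \log(1 + C(v)^2) , \quad C(v) \ := \ \log \log \frac{e}{4v(1-v)} ,
\]
and critical values which are computed for each $n$. If the divergence $K$ in their statistic is replaced with the right-hand side of \eqref{ineq:K}, and the penalty is evaluated at $\tau$, then one critical value serves for all $n$. Precisely, let
\[
	Z_n(x) \ := \ \frac{\sqrt{n} (\Gn(x) - x)^+}{\sqrt{\tau_n(x) (1 - \tau_n(x))}} ,
	\qquad
	Z(v) \ := \ \frac{\U(v)^+}{\sqrt{v(1-v)}}
\]
for $x,v \in (0,1)$.

\begin{Corollary}
\label{cor:DW}
For $\nu \in (3/4,1]$, $\kappa \ge 1$ and all $n \ge 1$,
\[
	P \Bigl( \sup_x \bigl[ Z_n(x)^2/2 - C_\nu(\tau_n(x)) \bigr] > \kappa \Bigr)
	\ \le \ P \Bigl( \sup_v \bigl[ Z(v)^2/2 - C_\nu(v) \bigr] > \kappa \Bigr) .
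\]
\end{Corollary}

The supremum on the right is finite almost surely, because $\nu > 3/4$. Without a penalty we obtain a completely explicit bound. Let $\logit(v) := \log(v/(1-v))$.

\begin{Corollary}
\label{cor:Bernstein}
For $z > 0$ and $0 < v_1 \le v_2 < 1$,
\[
	P \bigl( Z_n(x) > z \ \text{for some} \ x \ \text{with} \ \tau_n(x) \in [v_1,v_2] \bigr)
	\ \le \ e^{-z^2/2} \Bigl( 1 + z \, \frac{\logit v_2 - \logit v_1}{\sqrt{8\pi}} \Bigr) .
\]
Moreover, $Z_n^2 \le 9n/2$, and for $z^2 \le 9n/2$,
\begin{equation}
\label{ineq:HC}
	P \Bigl( \sup_{0 < x < 1} Z_n(x) > z \Bigr) \ \le \ e^{-z^2/2} \Bigl( 1 + \frac{z}{\sqrt{2\pi}} \log \frac{9n}{2z^2} \Bigr) .
\end{equation}
\end{Corollary}

\begin{Remark}[Comparison with known results]
For a single point $x$, Chernoff's bound and \eqref{ineq:K} give $e^{-z^2/2}$, and Zubkov and Serov (2013) give a sharper bound. The second summand in \eqref{ineq:HC} is the price of uniformity. If $z = z_n$ is such that the right-hand side of \eqref{ineq:HC} tends to $\lambda \in (0,\infty)$, then the corresponding probability for the usual standardization tends to $1 - e^{-\lambda}$ (Eicker, 1979; Jaeschke, 1979). So the constant $(2\pi)^{-1/2}$ agrees with the limit law. For $n = 10^4$ and error probability $0.05$, inequality \eqref{ineq:HC} allows for $z = 3.32$. The corresponding multiple of the standard deviation in Reeve (2024, Corollary~3) is about $4.4$, after optimizing his tuning parameter.
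\end{Remark}

\section{A supermartingale}
\label{sec:Super}

We follow the classical strategy of inserting the discrete process into the solution of the limiting boundary value problem. Usually this leaves error terms. To obtain an exact inequality, we observe $\Gn$ only at its last intersections with rays through the origin. For $\rho \ge 1$, let
\[
	N_\rho \ := \ \max \bigl\{ k \in \{1,\ldots,n\} : U_{n:k} < k/(n\rho) \bigr\} , \quad \max \emptyset := 0 .
\]
The distribution of $N_\rho$ is well known, see Dempster (1959) or Finner and Roters (2002). We need it in the following form, where $c_i := i^i e^{-i}/i!$ and $c_0 := 1$.

\begin{Lemma}
\label{lem:Chain}
With time parameter $\log \rho$, the process $(N_\rho)_{\rho \ge 1}$ is a Markov chain starting at $n$. It leaves state $k$ at rate $k$ and then jumps to $k - I_k$, where
\[
	P(I_k = i) \ = \ \frac{c_i c_{k-i}}{i \, c_k} , \quad i = 1,\ldots,k .
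\]
\end{Lemma}

On the Brownian side, call $g : \R \to \R$ \emph{regular} if it is concave, infinitely differentiable, and affine with positive slope on some interval $[t_1,\infty)$. With a standard Brownian motion $W$, let
\[
	u(t,s) \ := \ P \bigl( s + W(z) \ge g(t+z) \ \text{for some} \ z \ge 0 \bigr) , \qquad u(\infty,s) \ := \ 0 .
\]
Subscripts of $u$ denote partial derivatives. Concavity of $g$ makes $u$ convex in $t$, in a quantitative way.

\begin{Lemma}
\label{lem:Brown}
Let $g$ be regular and $s < g(t)$. Then at $(t,s)$,
\begin{equation}
\label{ineq:Convex}
	u_s > 0 , \quad u_t < 0 , \quad u_{st} \le 0 , \quad u_{tt} \ge 2 |u_t|^3 / u_s^2 .
\end{equation}
For $\ell > 0$ and $\theta := \ell \, |u_t(t,s)|/u_s(t,s)$, there is a random variable $M \ge 0$ such that
\begin{equation}
\label{eq:Repr}
	u(t,s) - u(t + \ell^2 m, s) \ = \ \ell^2 |u_t(t,s)| \, \Ex \min(M,m) \quad\text{for} \ m \in [0,\infty] ,
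\end{equation}
and
\begin{equation}
\label{eq:M}
	\Ex \sqrt{8M/\pi} \ = \ 1/\theta , \qquad P(M > m) \ \le \ (1 + 4\theta^2 m)^{-1/2} \quad\text{for} \ m \ge 0 .
\end{equation}
\end{Lemma}

The two lemmas are linked by the functions
\[
	H_k(m) \ := \ \Ex \min(J_k, m) \quad\text{with}\quad J_k \ := \ \frac{k I_k}{k - I_k} \in [1,\infty] .
\]
Their Brownian counterpart is $\sqrt{8m/\pi}$, and we need a rather precise comparison.

\begin{Lemma}
\label{lem:Kernel}
For all $k \ge 1$ and $m \ge 0$,
\[
	\Delta_k(m) \ := \ H_k(m) + \frac{2}{3} - \sqrt{\frac{8m}{\pi}}
	\ \ge \ \Delta_*(m) \ := \ \bigl[ (\sqrt{2/\pi} - \sqrt{m})^+ \bigr]^2 + \frac{0.04}{\sqrt{m + 16/9}} .
\]
\end{Lemma}

\begin{Proposition}
\label{prop:Key}
If $\theta > 0$ and $M \ge 0$ satisfy \eqref{eq:M}, then for all $k \ge 1$ and $r \in [0,1]$,
\[
	\Ex H_k(M) + 2r/3 \ \ge \ r \sqrt{3 - 2r} / \theta .
\]
\end{Proposition}

Now let $s \in [0,3)$ be the time parameter, and write
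\begin{equation}
\label{eq:Ts}
	p \ := \ 1 + 2s/3 , \qquad r \ := \ 1 - s/3 , \qquad T_s \ := \ p / N_{p/r} \in [1/n,\infty] .
\end{equation}
Then $p = 3 - 2r$ and $(\d/\d s) \log(p/r) = 1/(pr)$. By Lemma~\ref{lem:Chain}, while $N_{p/r} = k \ge 1$, the process $T_s$ grows with slope $2/(3k)$, and at rate $k/(pr)$ it makes an upward jump of size
\[
	\frac{p}{k - I_k} - \frac{p}{k} \ = \ \ell^2 J_k , \quad\text{where} \ \ell := \sqrt{p}/k .
\]
Let $g$ be regular with $g(1/n) > 0$, and let $\zeta$ be the first time $s \in [0,3)$ with $s \ge g(T_s)$, where $g(\infty) := \infty$ and $\zeta := 3$ if there is no such time. Before $\zeta$, and in state $k \ge 1$, formula \eqref{eq:Repr} at $(p/k,s)$ shows that the drift of $u(T_s,s)$ equals
\[
	u_s + \frac{2}{3k} u_t - \frac{k}{pr} \, \ell^2 |u_t| \Ex H_k(M)
	\ = \ \frac{|u_t|}{rk} \Bigl( \frac{r \sqrt{3 - 2r}}{\theta} - \frac{2r}{3} - \Ex H_k(M) \Bigr) .
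\]
This is nonpositive by Proposition~\ref{prop:Key}. In the absorbing state $0$, $u(T_s,s) = 0$. By Dynkin's formula, $u(T_s,s)$ stopped at $\zeta$ is a supermartingale with values in $[0,1]$. It starts at $u(1/n,0)$ and equals $1$ at time $\zeta$ if $\zeta < 3$. Hence we obtain the following bound.

\begin{Lemma}
\label{lem:Super}
If $g$ is regular and $g(1/n) > 0$, then
\[
	P \bigl( s \ge g(T_s) \ \text{for some} \ s \in [0,3) \bigr) \ \le \ u(1/n,0) .
\]
\end{Lemma}

\section{Proofs}
\label{sec:Proofs}

\begin{proof}[\bf Proof of Theorem~\ref{thm:Main}]
For $t \ge 1/n$, let
\[
	g(t) \ := \ \sqrt{n} \, t \, h \bigl( 1/(nt) \bigr) , \qquad W(t - 1/n) \ := \ \sqrt{n} \, t \, \U \bigl( 1/(nt) \bigr) .
\]
The function $g$ is concave and nonnegative, hence nondecreasing. The process $W$ is a standard Brownian motion, and $\Pi(h)$ is the probability that $W(z) > g(1/n + z)$ for some $z \ge 0$.

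Suppose that $\sqrt{n} (\Gn(x) - x) > h(\tau)$ for some $x$, where $\tau := \tau_n(x)$ and $\Gn(x) = k/n$. Then $k \ge 1$ and $\tau \in (0,1)$. Since $\Gn$ is right-continuous and $h$ is continuous on $(0,1)$, we may assume that $x > U_{n:k}$. Let $s := (k/n - x)/\tau$. Then $s \in (0,3)$, and the numbers in \eqref{eq:Ts} are $p = k/(n\tau)$ and $r = x/\tau$. Thus $p/r = k/(nx)$, which implies that $N_{p/r} \ge k$ and $1/n < T_s \le p/k = 1/(n\tau)$. Consequently,
\begin{equation}
\label{ineq:Cross}
	s \ > \ \frac{h(\tau)}{\sqrt{n}\,\tau} \ = \ g \bigl( 1/(n\tau) \bigr) \ \ge \ g(T_s) .
\end{equation}

There are regular functions $g_j$ such that $g_j > g$ on $[1/n,\infty)$ and $g_j \to g$ pointwise on $(1/n,\infty)$. To construct $g_j$, take the minimum of supporting lines of $g$ at the first $j$ points of a dense sequence in $(1/n,\infty)$, add $t/j$, and convolve with a smooth probability density with sufficiently small support around $0$. If \eqref{ineq:Cross} holds, then $s > g_j(T_s)$ for all large $j$. So Fatou's lemma and Lemma~\ref{lem:Super} yield
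\[
	\Pi_n(h) \ \le \ \liminf_{j \to \infty} P \bigl( W(z) \ge g_j(1/n + z) \ \text{for some} \ z \ge 0 \bigr) \ \le \ \Pi(h) . \qedhere
\]
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:Optimal}]
(a) Let $V \subset (0,1)$ be finite. By the central limit theorem and continuity of $h$ on $(0,1)$,
\[
	\liminf_{n \to \infty} \Pi_n(h) \ \ge \ P \bigl( \U(v) > h(v) \ \text{for some} \ v \in V \bigr) .
\]
As $V$ increases to a dense set, the right-hand side tends to $\Pi(h)$. Now apply Theorem~\ref{thm:Main}.

(b) For fixed $x \in (0,1)$, $q = x + \delta$ and $\tau = x + w\delta$, Taylor's formula gives
\[
	K(q,x) - \frac{\delta^2}{2\tau(1-\tau)} \ = \ \frac{(w - 1/3)(1 - 2x)}{2x^2(1-x)^2} \, \delta^3 + O(\delta^4) .
\]
Hence there are $x$, a rational $q \in (x,1)$ and $d \in (0,q-x)$ such that $K(q,x) < d^2/[2\tau(1-\tau)]$. For
\[
	h(v) \ := \ \frac{\sqrt{n}\,d}{2} \Bigl( \frac{v}{\tau} + \frac{1-v}{1-\tau} \Bigr)
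\]
we have $\Pi(h) = \exp(-nd^2/[2\tau(1-\tau)])$. But if $nq$ is an integer, then $\Pi_n(h) \ge P(\Gn(x) = q) \ge e^{-nK(q,x)}/(n+1)$.

(c) Let $h(v) := j|v - 5/6|$. Considering $x = 3/4$ shows that $\Pi_1(h) \ge 3/4$, whereas $\Pi(h) \to 1/2$ as $j \to \infty$.
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:Band}]
The process $\widehat{F}_n$ is distributed as $\Gn \circ F$. So the first assertion follows from Theorem~\ref{thm:Main} and its reflected version. For a finite set $V \subset (0,1)$, let $A_\pm$ be the event that $\pm\U(v) > h(v)$ for some $v \in V$. Gaussian vectors with nonnegative covariances are associated (Pitt, 1982), whence $P(A_+ \cap A_-) \le P(A_+) P(A_-)$. For continuous $F$, the limit superior of the coverage probability is therefore at most $1 - P(A_+ \cup A_-) \le (1 - P(A_+))^2$. This tends to $(1 - \alpha/2)^2$ as $V$ increases to a dense set.
\end{proof}

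\begin{proof}[\bf Proof of Corollary~\ref{cor:DW}]
It suffices to show that $h(v) := \sqrt{2v(1-v)(\kappa + C_\nu(v))}$, with $h(0) = h(1) = 0$, is concave. With $y := 4v(1-v)$, $C = \log(1 - \log y)$ and $f(C) := C + \nu\log(1 + C^2)$, we may write $2h(v)^2 = \varphi(y) := y(\kappa + f(C))$. Since $1 \le f' \le 1 + 2C$ and $f'' \le 2$,
\begin{align*}
	\varphi'(y) \ &= \ \kappa + f - e^{-C} f' \ \ge \ 1 + C - e^{-C}(1 + 2C) \ \ge \ 0 , \\
	y \varphi''(y) \ &= \ - e^{-2C} \bigl( (1 + e^C) f' - f'' \bigr) \ \le \ 0 .
\end{align*}
Thus $h$ is a concave, nondecreasing function of the concave function $4v(1-v)$.
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:Bernstein}]
We apply Theorem~\ref{thm:Main} to the function $h$ which equals $z\sqrt{v(1-v)}$ on $[v_1,v_2]$ and is continued by its tangents. Writing $\U(v) = (1-v)W(v/(1-v))$, we see that $\Pi(h)$ is the probability that $W$ crosses the function $g$ which equals $z\sqrt{t}$ on $[t_1,t_2]$, $t_j := v_j/(1 - v_j)$, and is continued by its tangents. With the standard Gaussian density $\phi$,
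\[
	\Pi(h) \ \le \ \int_0^\infty \frac{g(t) - t g'(t)}{t^{3/2}} \, \phi \Bigl( \frac{g(t)}{\sqrt{t}} \Bigr) \, \d t .
\]
This is the tangent bound for concave boundaries (Strassen, 1967; Lerche, 1986). Indeed, if $W$ first hits $g$ during $(t,t+\delta]$, then its first hitting time of the line through $(t,g(t))$ and $(t+\delta,g(t+\delta))$ lies in the same interval. For a line, the integrand is the exact density of the hitting time, and one lets $\delta \to 0$.

The integral over $[t_1,t_2]$ equals $z\phi(z)\log(t_2/t_1)/2$. After substituting $t = t_j t'$, the two remaining parts add up to the probability that $W$ hits the line $z(1 + t')/2$, which is $e^{-z^2/2}$. This proves the first assertion.

If $d := \Gn(x) - x > 0$, then $\tau = \tau_n(x)$ satisfies $\tau \ge d/3$ and $1 - \tau \ge 2d/3$. Hence $Z_n^2 \le 9n/2$, and $Z_n(x) > z$ implies that $z^2/(9n) < \tau/(1-\tau) < 9n/(4z^2)$. This gives \eqref{ineq:HC}.
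\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:Chain}]
If $N_\rho = k$, then exactly $k$ observations are smaller than $k/(n\rho)$. Given the latter event, the other observations determine whether $N_\rho = k$, and if so, they determine $(N_{\rho'})_{\rho' \le \rho}$. Conditionally on this history, the $k$ small observations form a uniform sample from $[0,k/(n\rho)]$. Thus $(N_{\rho\rho'})_{\rho' \ge 1}$ behaves like the original process for sample size $k$. This is the Markov property.

Now let the sample size be $k$, and let $a \in (0,1)$. Then $P(N_{1/a} = k) = a^k$. Daniels (1945) showed that $P(U_{l:i} \ge ci/l \ \text{for all} \ i \le l) = 1 - c$ for $l \ge 1$ and $c \in [0,1]$. For $j < k$, we apply this to the $k - j$ observations above $ja/k$ and obtain
\[
	P(N_{1/a} = j) \ = \ \binom{k}{j} \Bigl( \frac{ja}{k} \Bigr)^j \Bigl( 1 - \frac{ja}{k} \Bigr)^{k-j} \frac{1-a}{1 - ja/k} .
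\]
Dividing by $\log(1/a)$ and letting $a \uparrow 1$ gives the rate $k c_i c_{k-i}/(i c_k)$ with $i = k - j$.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:Brown}]
Let $c > 0$ be the final slope of $g$. For $y \ge 0$, let
\[
	\tilde{u}(t,y) \ := \ u(t,g(t) - y) \ = \ P \bigl( W(z) \ge y + g(t+z) - g(t) \ \text{for some} \ z \ge 0 \bigr) .
\]
By concavity of $g$, $\tilde{u}$ is nondecreasing in $t$, and $0 \le \tilde{u} \le e^{-2cy}$ with equality on the right for $t \ge t_1$. It is a continuous solution of $\tilde{u}_t + g'(t) \tilde{u}_y + \tilde{u}_{yy}/2 = 0$ with $\tilde{u}(t,0) = 1$. The coefficients and boundary values are smooth. By the interior and boundary Schauder estimates (Friedman, 1964, Chapters~3 and~4), $\tilde{u}$ is therefore infinitely differentiable on $\{y \ge 0\}$, and each of its derivatives is $O(e^{-2cy})$, uniformly in $t$ bounded from below. Every partial derivative $f$ of $u$ satisfies $f_t + f_{ss}/2 = 0$, so It\^o's formula yields
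\begin{equation}
\label{eq:Ito}
	f(t,s) \ = \ \Ex \bigl[ f(\sigma,g(\sigma)) \, 1_{[\sigma < \infty]} \bigr] ,
\end{equation}
where $\sigma := \inf\{t' \ge t : s + W(t' - t) = g(t')\}$.

Let $\mu(t) := u_s(t,g(t)) = \lim_{y \downarrow 0} (1 - \tilde{u}(t,y))/y$. Then $\mu \ge 2c$ and $\mu' \le 0$. Differentiating $u(t,g(t)) = 1$ and using $u_{ss} = -2u_t$, we find that on the boundary,
\[
	u_t \ = \ - g'\mu , \qquad
	u_{st} \ = \ \mu' - 2 (g')^2 \mu \ \le \ 0 ,
\]
and
\[
	u_{tt} \ = \ - (g'\mu)' - g' u_{st} \ = \ 2 (g')^3 \mu - 2 g' \mu' - g'' \mu \ \ge \ 2 (g')^3 \mu .
\]
Now \eqref{eq:Ito} gives the first three inequalities in \eqref{ineq:Convex}. The fourth follows from H\"older's inequality: with all expectations taken at time $\sigma$ on $[\sigma < \infty]$,
\[
	|u_t|^3 \ = \ \bigl( \Ex[g'\mu] \bigr)^3 \ \le \ \Ex[(g')^3\mu] \, \bigl( \Ex[\mu] \bigr)^2 \ \le \ u_{tt} u_s^2/2 .
\]

Since $|u_t(t + z,s)|$ decreases to $0$ as $z \to \infty$, we may define $M$ by
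\[
	P(M > m) \ := \ u_t(t + \ell^2 m,s)/u_t(t,s) ,
\]
and integration gives \eqref{eq:Repr}. By \eqref{ineq:Convex}, for $z \ge 0$,
\[
	\frac{\d}{\d z} \, u_t(t+z,s)^{-2} \ \ge \ \frac{4}{u_s(t+z,s)^2} \ \ge \ \frac{4}{u_s(t,s)^2} ,
\]
whence $P(M > m)^{-2} \ge 1 + 4\theta^2 m$. Finally, a path starting at $(t,s - \delta)$ has to reach level $s$ before it can hit $g$. By the strong Markov property,
\[
	\frac{u(t,s) - u(t,s-\delta)}{\delta} \ = \ \int_0^\infty \bigl( u(t,s) - u(t+z,s) \bigr) \frac{e^{-\delta^2/(2z)}}{\sqrt{2\pi z^3}} \, \d z .
\]
We let $\delta \downarrow 0$ and use \eqref{eq:Repr} together with $\int_0^\infty \min(M,m) (2\pi m^3)^{-1/2} \, \d m = \sqrt{8M/\pi}$. This gives $u_s = \ell |u_t| \Ex\sqrt{8M/\pi}$, the first part of \eqref{eq:M}.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:Kernel}]
We use Stirling's formula in the form (Robbins, 1955)
\begin{equation}
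\label{eq:Stirling}
	c_i \ = \ (2\pi i)^{-1/2} e^{-\omega_i} \quad\text{with}\quad (12i+1)^{-1} < \omega_i < (12i)^{-1} , \quad i \ge 1 .
\end{equation}
In particular, $\sqrt{i}\,c_i$ is increasing.

\smallskip
\noindent\textbf{Step 1: The case $k = \infty$.} \
Let $H_\infty(m) := \sum_{i \ge 1} (c_i/i) \min(i,m)$, and define $\Delta_\infty$ accordingly. We show that $\Delta_\infty \ge \Delta_*$. Let $A_l := \sum_{i=1}^l c_i$ and $R_l := \sum_{i > l} c_i/i$.

We first recall two classical facts. By Lagrange's inversion formula, $\sum_{i \ge 1} c_i e^{-iq}/i = 1 - \lambda$ for $q > 0$, where $\lambda \in (0,1)$ solves $-\lambda - \log(1-\lambda) = q$. Hence $R_0 = 1$, and differentiation gives
\[
	\sum_{i \ge 1} c_i e^{-iq} \ = \ \frac{1}{\lambda} - 1 \ = \ \frac{1}{\sqrt{2q}} - \frac{2}{3} + o(1) \quad\text{as} \ q \downarrow 0 .
\]
By \eqref{eq:Stirling}, $A_l - \sqrt{2l/\pi}$ converges as $l \to \infty$. Since $\int_0^\infty e^{-qy} (2\pi y)^{-1/2} \, \d y = (2q)^{-1/2}$, Abel's theorem shows that the limit is $-2/3$.

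For $m \le 1$ we have $H_\infty(m) = m$, so
\[
	\Delta_\infty(m) \ = \ (\sqrt{2/\pi} - \sqrt{m})^2 + 2/3 - 2/\pi \ \ge \ \Delta_*(m) ,
\]
because $2/3 - 2/\pi > 0.03$. For $m \in [l,l+1]$ with an integer $l \ge 1$,
\[
	\Delta_\infty(m) \ = \ A_l + m R_l + \frac{2}{3} - \sqrt{\frac{8m}{\pi}} \ \ge \ D_l \ := \ A_l + \frac{2}{3} - \frac{2}{\pi R_l} .
\]
It remains to verify that $D_l \ge 0.04/\sqrt{l + 16/9}$. For $l = 1$, $A_1 = 1/e$ and $R_1 = 1 - 1/e$ give $D_1 > 0.027 > 0.024$. Now let $l \ge 2$ and $L := l + 1/2$. For $f(y) = y^{-a}$ with $a > 0$, termwise integration of the Taylor series at $i$ shows that
\begin{equation}
\label{ineq:Midpoint}
	\frac{f''(i)}{24} \ \le \ \int_{i-1/2}^{i+1/2} f(y) \, \d y - f(i) \ \le \ \frac{1}{24} \int_{i-1/2}^{i+1/2} f''(y) \, \d y .
\end{equation}
By \eqref{eq:Stirling} and \eqref{ineq:Midpoint},
\[
	\int_{i-1/2}^{i+1/2} \frac{\d y}{\sqrt{2\pi y}} \ \ge \ c_i \Bigl( 1 + \frac{1}{12i+1} \Bigr) \Bigl( 1 + \frac{1}{32i^2} \Bigr) \ \ge \ c_i + \frac{c_i}{12i} .
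\]
Summing over $i > l$ and using the limit $-2/3$, we get $A_l + 2/3 \ge \sqrt{2L/\pi} + R_l/12$. Again by \eqref{eq:Stirling} and \eqref{ineq:Midpoint},
\[
	\sqrt{2\pi} \, R_l \ \ge \ \sum_{i > l} \Bigl( i^{-3/2} - \frac{i^{-5/2}}{12} \Bigr)
	\ \ge \ 2L^{-1/2} - \frac{L^{-5/2}}{16} - \frac{L^{-3/2}}{18} \ = \ 2L^{-1/2} (1 - \eta)
\]
with $\eta := 1/(36L) + 1/(32L^2)$. Consequently,
\[
	\sqrt{\frac{\pi L}{2}} \, D_l \ \ge \ \frac{1-\eta}{12} - \frac{L\eta}{1-\eta}
	\ = \ \frac{1}{18} - \frac{1}{L} \Bigl( \frac{1}{32} + \frac{L\eta}{12} + \frac{(L\eta)^2}{1-\eta} \Bigr)
	\ \ge \ \frac{1 - 0.66/L}{18} ,
\]
because $L\eta < 0.041$ and $\eta < 0.017$. With $y := 1/L \le 0.4$, it therefore suffices that
\[
	(1 - 0.66y) \sqrt{1 + 23y/18} \ \ge \ 0.72 \sqrt{\pi/2} \ = \ 0.9023\ldots .
\]
The left-hand side is log-concave on $[0,0.4]$, with values $1$ and $0.9047\ldots$ at the endpoints. This completes Step~1.

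\smallskip
For finite $k$, let $\gamma(y) := k/(k-y)$, and write $m = x\gamma(x)$ with $x \in [0,k)$. Note that $J_k = I_k \gamma(I_k)$. If $x \le 1$, then $H_k(m) = m \ge H_\infty(m)$, and Step~1 applies.

\smallskip
\noindent\textbf{Step 2: The case $1 < x \le k/2$.} \
Here $k \ge 3$. For $1 \le i < x$, we have $m - i\gamma(i) = (x-i)\gamma(x)\gamma(i)$ and $c_{k-i}/c_k \le \gamma(i)^{1/2}$. Hence $H_k(m) = m - \Ex(m - J_k)^+$ satisfies
\[
	\frac{H_k(m)}{\gamma(x)} \ \ge \ x - \sum_{1 \le i < x} \frac{c_i}{i} \gamma(i)^{3/2} (x-i) \ \ge \ H_\infty(x) - \sum_{1 \le i < x} \psi(i)(x-i) ,
\]
where $\psi(y) := (\gamma(y)^{3/2} - 1)/\sqrt{2\pi y^3}$. Differentiating twice, one verifies that
\[
	\frac{\sqrt{8m/\pi}}{\gamma(x)} \ = \ \sqrt{8x(1 - x/k)/\pi} \ = \ \sqrt{8x/\pi} - \int_0^x \psi(y)(x-y) \, \d y .
\]
Thus $\Delta_k(m)/\gamma(x) \ge \Delta_\infty(x) + Q$ with
\[
	Q \ := \ \int_0^x \psi(y)(x-y) \, \d y - \sum_{1 \le i < x} \psi(i)(x-i) - \frac{2x}{3k} .
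\]
If $Q \ge 0$, then $\Delta_k(m) \ge \Delta_*(x) \ge \Delta_*(m)$, because $\gamma(x) \ge 1$ and $\Delta_*$ is positive and decreasing.

To bound $Q$, write $\psi(y) = \psi_0(y/k)/\sqrt{2\pi k^3}$, where
\[
	\psi_0(v) \ = \ \frac{(1-v)^{-3/2} - 1}{v^{3/2}} \ = \ \frac{3}{2} v^{-1/2} + \frac{15}{8} v^{1/2} + \frac{35}{16} v^{3/2} + \cdots
\]
has positive coefficients. The sum of the first two terms is convex on $(0,1)$, and so is each further term. Hence $\psi$ is convex. Moreover, $v^{3/2} \ge 2v^{1/2}/3 - v^{-1/2}/9$ implies that
\[
	\psi_0(v) \ \ge \ \frac{181}{144} v^{-1/2} + \frac{10}{3} v^{1/2} \ > \ 4 ,
\]
while $\psi_0(1/2) = 8 - 2\sqrt{2}$. For an integer $1 \le i < x$ we have $i + 1/2 \le k/2$, and convexity and partial integration yield
\begin{align*}
	\int_{i-1/2}^{i+1/2} \psi(y)(x-y)^+ \, \d y \
	&\ge \ (x-i)\psi(i) - \int_{i-1/2}^{i+1/2} \psi'(y) \, \frac{1/4 - (y-i)^2}{2} \, \d y \\
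	&\ge \ (x-i)\psi(i) - \frac{1}{8} \int_{i-1/2}^{i+1/2} \psi'(y)^+ \, \d y .
\end{align*}
The last integrals add up to at most $\psi(k/2) - \min\psi$. On $(0,1/2)$ we use $\psi(y) \ge 3/(2k\sqrt{2\pi y})$. Altogether, since $x > 1$ and $k \ge 3$,
\[
	kQ \ \ge \ \Bigl( \frac{3(x - 1/6)}{2\sqrt{\pi}} - \frac{2x}{3} \Bigr) - \frac{4 - 2\sqrt{2}}{8\sqrt{2\pi k}} \ > \ 0.038 - 0.034 \ > \ 0 .
\]

\noindent\textbf{Step 3: The case $x > k/2$.} \
Separating the term $I_k = k$, we may write
\[
	\frac{\Delta_k(m)}{\gamma(x)} \ = \ \sum_{i=1}^{k-1} \frac{c_i c_{k-i}}{c_k} \min \Bigl( \frac{x}{i}, \frac{k-x}{k-i} \Bigr) - \sqrt{\frac{8x(k-x)}{\pi k}} + \frac{2}{3} + \frac{x}{3k} .
\]
Apart from the last summand, the right-hand side does not change if $x$ is replaced with $x' := k - x < k/2$. With $m' := x'\gamma(x') < m$, the previous cases show that $\Delta_k(m') \ge \Delta_*(m') > 0$. Hence
\[
	\Delta_k(m) \ \ge \ \frac{\gamma(x)}{\gamma(x')} \Delta_k(m') \ \ge \ \Delta_*(m') \ \ge \ \Delta_*(m) . \qedhere
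\]
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:Key}]
Suppose first that $\theta \ge 7/5$. With $y := \sqrt{8m/\pi}$, we claim that
\[
	H_k(m) \ \ge \ \frac{\pi y}{4\theta} - \frac{\pi}{8\theta^2} .
\]
For $m \le 1$, this is a tangent bound for $H_k(m) = m = \pi y^2/8$. For $m \ge 1$, Lemma~\ref{lem:Kernel} gives $H_k(m) \ge y - 2/3 \ge 0.58y \ge \pi y/(4\theta)$. Hence $\Ex H_k(M) \ge \pi/(8\theta^2)$ by \eqref{eq:M}. On the other hand, $\sqrt{3-2r} \le 7/4 - 2r/3$, so
\[
	\theta^2 \Bigl( \frac{r\sqrt{3-2r}}{\theta} - \frac{2r}{3} \Bigr) \ \le \ \frac{3\theta}{8} \Bigl[ \Bigl( \frac{7}{4} - \frac{2\theta}{3} \Bigr)^+ \Bigr]^2 .
\]
The right-hand side is nonincreasing in $\theta \ge 7/5$ and smaller than $0.36 < \pi/8$ for $\theta = 7/5$. This proves the assertion for $\theta \ge 7/5$.

Now let $\theta \le 7/5$, and write $\sqrt{3-2r} = 1 + \theta y$ with $y \ge 0$. Since $\Ex H_k(M) = \Ex\Delta_k(M) + 1/\theta - 2/3$, the assertion is equivalent to
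\[
	\frac{\Ex\Delta_k(M)}{\theta} \ \ge \ \frac{2y}{3} - \frac{3y^2}{2} + \theta y^2 \Bigl( \frac{1}{3} - \frac{y}{2} \Bigr) .
\]
The supremum of the right-hand side over $y \ge 0$ is convex in $\theta$. It equals $2/27 < 0.0741$ for $\theta = 0$. For $\theta = 3/2$, it is attained at $y = 2(\sqrt{10} - 2)/9$ and is smaller than $0.0926$. By Lemma~\ref{lem:Kernel}, it therefore suffices to show that
\begin{equation}
\label{ineq:Goal}
	\Ex\Delta_*(M)/\theta \ \ge \ 0.0741 + 0.0125\,\theta .
\end{equation}
Since $\Delta_*$ is decreasing, \eqref{eq:M} allows us to replace $M$ with $\xi^2/(4\theta^2)$, where $\xi := \sqrt{V^{-2} - 1}$ and $V$ is uniform on $[0,1]$. The second summand of $\Delta_*$ then contributes
\[
	\int_0^1 \frac{0.08\,\theta v}{\sqrt{1 + (64\theta^2/9 - 1)v^2}} \, \d v \ = \ \frac{0.24\,\theta}{3 + 8\theta} .
\]
As to the first summand, note that $P(\xi \le x) = 1 - (1+x^2)^{-1/2} \ge x^2/(2 + 3x^2/2)$. With $a := \theta\sqrt{8/\pi}$, its contribution is
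\[
	\frac{\Ex[((a - \xi)^+)^2]}{4\theta^2} \ \ge \ \frac{1}{4\theta^2} \int_0^a \frac{(a-x)x^2}{1 + 3x^2/4} \, \d x
	\ \ge \ \frac{a^4}{48\theta^2(1 + 0.3a^2)} \ \ge \ \frac{0.135\,\theta^2}{1 + 0.77\,\theta^2} .
\]
Here we applied Jensen's inequality to the density $12(a-x)x^2/a^4$ on $[0,a]$, which has second moment $0.4a^2$. Thus \eqref{ineq:Goal} follows from
\[
	\frac{0.24}{3 + 8\theta} + \frac{0.135\,\theta}{1 + 0.77\,\theta^2} - 0.0741 - 0.0125\,\theta \ \ge \ 0 .
\]
Multiplied by $(3 + 8\theta)(1 + 0.77\theta^2)$, the left-hand side is at least
\[
	0.0177 - 0.2253\,\theta + \theta^2 q(\theta) \quad\text{with}\quad q(\theta) := 0.9936 - 0.4854\,\theta - 0.077\,\theta^2 .
\]
For $\theta \le 1/2$ this is positive, because $q(\theta) > 0.73$ and $0.2253^2 < 4 \cdot 0.0177 \cdot 0.73$. On $[1/2,7/5]$ it is positive as well, because $\theta q(\theta)$ is concave and exceeds $0.228$ at both endpoints.
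\end{proof}

\section*{References}

{\small
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}
\item Bartl, D. and Mendelson, S. (2023). On a variance dependent Dvoretzky--Kiefer--Wolfowitz inequality. arXiv:2308.04757.
\item Blanchard, M. and Vor\'a\v{c}ek, V. (2023). Tight bounds for local Glivenko--Cantelli. arXiv:2308.01896.
\item Bretagnolle, J. and Massart, P. (1989). Hungarian constructions from the nonasymptotic viewpoint. \textsl{Ann. Probab.} \textbf{17}, 239--256.
\item Cs\"org\H{o}, M., Cs\"org\H{o}, S., Horv\'ath, L. and Mason, D.M. (1986). Weighted empirical and quantile processes. \textsl{Ann. Probab.} \textbf{14}, 31--85.
\item Daniels, H.E. (1945). The statistical theory of the strength of bundles of threads, I. \textsl{Proc. Roy. Soc. London A} \textbf{183}, 405--435.
\item Dempster, A.P. (1959). Generalized $D_n^+$ statistics. \textsl{Ann. Math. Statist.} \textbf{30}, 593--597.
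\item Doob, J.L. (1949). Heuristic approach to the Kolmogorov--Smirnov theorems. \textsl{Ann. Math. Statist.} \textbf{20}, 393--403.
\item D\"umbgen, L. (1998). New goodness-of-fit tests and their application to nonparametric confidence sets. \textsl{Ann. Statist.} \textbf{26}, 288--314.
\item D\"umbgen, L. and Wellner, J.A. (2023). A new approach to tests and confidence bands for distribution functions. \textsl{Ann. Statist.} \textbf{51}, 260--289.
\item Dvoretzky, A., Kiefer, J. and Wolfowitz, J. (1956). Asymptotic minimax character of the sample distribution function and of the classical multinomial estimator. \textsl{Ann. Math. Statist.} \textbf{27}, 642--669.
\item Eicker, F. (1979). The asymptotic distribution of the suprema of the standardized empirical processes. \textsl{Ann. Statist.} \textbf{7}, 116--138.
\item Finner, H. and Roters, M. (2002). Multiple hypotheses testing and expected number of type I errors. \textsl{Ann. Statist.} \textbf{30}, 220--238.
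\item Friedman, A. (1964). \textsl{Partial Differential Equations of Parabolic Type}. Prentice-Hall.
\item Henzi, A. and D\"umbgen, L. (2023). Various new inequalities for beta distributions. arXiv:2202.06718. Published in part in \textsl{Statist. Probab. Lett.} \textbf{195}, 109783.
\item Jaeschke, D. (1979). The asymptotic distribution of the supremum of the standardized empirical distribution function on subintervals. \textsl{Ann. Statist.} \textbf{7}, 108--115.
\item Lerche, H.R. (1986). \textsl{Boundary Crossing of Brownian Motion}. Lecture Notes in Statistics \textbf{40}, Springer.
\item Massart, P. (1990). The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \textsl{Ann. Probab.} \textbf{18}, 1269--1283.
\item No\'e, M. (1972). The calculation of distributions of two-sided Kolmogorov--Smirnov type statistics. \textsl{Ann. Math. Statist.} \textbf{43}, 58--64.
\item Pitt, L.D. (1982). Positively correlated normal variables are associated. \textsl{Ann. Probab.} \textbf{10}, 496--499.
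\item Reeve, H.W.J. (2024). A short proof of the Dvoretzky--Kiefer--Wolfowitz--Massart inequality. arXiv:2403.16651.
\item Robbins, H. (1955). A remark on Stirling's formula. \textsl{Amer. Math. Monthly} \textbf{62}, 26--29.
\item Strassen, V. (1967). Almost sure behavior of sums of independent random variables and martingales. \textsl{Proc. Fifth Berkeley Symp. Math. Statist. Probab.} \textbf{2}(1), 315--343.
\item Zubkov, A.M. and Serov, A.A. (2013). A complete proof of universal inequalities for the distribution function of the binomial law. \textsl{Theory Probab. Appl.} \textbf{57}, 539--544.
\end{list}}

\end{document}
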